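# Reaching arbitrary Brownian goals by a deadline: digital options, energy budgets and a local Ehrhard inequality

Claude

*Autonomous unpublished manuscript*

#### Abstract

A controller adds a non-anticipating drift $u$ to an $n$-dimensional Brownian motion, subject to the almost sure budget $\int_0^T|u_t|^2dt\le s^2$, and wants the path to lie in a given Borel set. If the uncontrolled probability of this set is $p\in(0,1)$, we show that the optimal probability is exactly $\Phi(\Phi^{-1}(p)+s)$, whatever the set. The optimal policy is unique, and it is $s$ times a process that does not depend on $s$. The reason is a converse to a theorem of Browne: every such set is the exercise event of a digital option on the growth-optimal portfolio of a market whose total squared risk premium is deterministic. We then consider two accounts that are driven by one Brownian motion and have arbitrary goals, of probabilities $\Phi(a_1)$ and $\Phi(a_2)$. For account weights $\lambda_1+\lambda_2=1$ and any $L\ge\max(1,|a_1|,|a_2|)$, non-anticipating transfers of $L^2$ norm at most $25L$ achieve both goals with probability at least $\Phi(\lambda_1a_1+\lambda_2a_2)-e^{-L^2/2}$. Hence Ehrhard's inequality holds, up to this error and in every dimension, when the Minkowski sum uses only pairs of points at distance at most $25L$. This distance has the right order as the error tends to zero.

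*Keywords:* Optimal gambling; stochastic control; digital options; model risk; Gaussian isoperimetry; Ehrhard inequality

MSC 2020: Primary 93E20; 60G15. Secondary 91G10; 60E15; 91A15

## 1. Introduction

Maximizing the probability of reaching a goal is the basic problem of optimal gambling [9, 17]. A deadline makes the problem much harder, and few explicit solutions are known. A central one is due to Kulldorff [14] and Heath [13], and was extended to several assets by Browne [7]. Suppose that the interest rate is zero and the risk premium $\theta$ is deterministic. An investor with wealth $x<b$ can then reach $b$ by time $T$ with probability

$$\Phi\big(\Phi^{-1}(x/b)+s\big),\qquad s^2=\int_0^T|\theta(t)|^2dt, \tag{1.1}$$

and no more. Browne showed that the optimal policy replicates a digital option on the growth-optimal portfolio. He also explained why the policy for a single stock with constant coefficients does not depend on the drift.

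These facts appear to depend on the goal being a threshold for a one-dimensional process. Actual goals may involve many state variables and their whole history, as when a fund must beat several benchmarks without breaching a drawdown limit. One would not expect a closed form in that generality.

In this paper we exchange the roles of the goal and the drift. Browne's investor is given a drift and chooses an event of a given price. Our controller is given the event and chooses a drift of a given energy. We find that the formula, the digital option and the invariance of the policy all hold for *every* nontrivial event of Brownian motion. This solves a class of energy-constrained control problems with nonlinear dynamics and path-dependent goals, together with the corresponding zero-sum games.

Our second result concerns two goals that must be met together by moving resources between two accounts. Its geometric background is the inequality

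$$\Phi^{-1}\big(\gamma_n(\lambda_1C_1+\lambda_2C_2)\big)\ge\lambda_1\Phi^{-1}(\gamma_n(C_1))+\lambda_2\Phi^{-1}(\gamma_n(C_2)) \tag{1.2}$$

for the standard Gaussian measure $\gamma_n$ and positive weights that sum to one. Ehrhard [10] proved it for convex sets, and Borell [5] for Borel sets. It says that a Gaussian point can often be split into a point of $C_1$ and a point of $C_2$. We show that the splitting can be carried out as the Brownian path unfolds, at an arbitrarily small loss of probability. Moreover, the two parts stay within a distance that does not depend on the dimension, although independent Gaussian points are about $\sqrt{2n}$ apart.

Several earlier ideas are used. When energy is charged in expectation, the answer is given by relative entropy (Föllmer [12], Boué and Dupuis [6]). Borell [4] and Lehec [16] derived logarithmic inequalities from that formula, and we borrow Borell's device of averaging two optimal drifts. Our upper bound is Heath's Neyman–Pearson argument, as reproduced in [7]. A discrete-time version for adaptive perturbations is in [15], and terminal half-spaces in linear systems are treated in [1]. Conditional probability martingales were applied to isoperimetry in [2] and [8], and Eldan [11] compared them with those of half-spaces through a time change.

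The closest work is that of van Handel [20]. He noted that $f\mapsto\Phi^{-1}(E\Phi(f))$ is not convex, represented this functional as the value of a two-player game, and deduced (1.2). The discount factor in (3.1) and the feedback used in (8.2) both occur in his analysis, and the cancellation in (8.3) is the one behind [5]. To our knowledge, the exact solution for every goal under an almost sure budget is new, as are the bounded-transfer theorem and the local form of (1.2).

The paper is arranged as follows. Section 2 describes the model, and Section 3 gives the optimal policy. Section 4 treats digital options and model risk, and Section 5 examines the policy in examples and against an opponent. The proof of the first theorem is deferred to Section 6. The two-goal theorem is stated in Section 7 and proved in Section 8. The Appendix contains the Neyman–Pearson argument.

## 2. The model

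Let $\Omega$ be the space of continuous paths $[0,T]\to\mathbb R^n$ that start at $0$. Let $P$ be Wiener measure, $W$ the coordinate process, and $\{\mathcal F_t\}$ its augmented filtration. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|u\|^2=\int_0^T|u_t|^2dt$.

A *goal* is a Borel set $A\subset\Omega$ with $0<P(A)<1$. Its *score* is $a=\Phi^{-1}(P(A))$.

A *policy with budget $s$* consists of a filtered probability space, a Brownian motion $B$ in its filtration $\{\mathcal G_t\}$, and a progressively measurable process $u$ with $\|u\|\le s$ almost surely. Randomization is therefore allowed. The controlled path and the value are

$$X_t=B_t+\int_0^tu_r\,dr,\qquad V(A;s)=\sup\Pr(X\in A). \tag{2.1}$$

Suppose that $X$ is a Brownian motion under a measure $Q$ and that $\|u\|$ is bounded. We define $Q^u$ by

$$\frac{dQ^u}{dQ}=\exp\Big\{\int_0^Tu\cdot dX-\tfrac12\|u\|^2\Big\}. \tag{2.2}$$

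By Girsanov's theorem, $X-\int u\,dt$ is a Brownian motion under $Q^u$, and every policy has the form $\Pr=Q^u$ for some such $Q$. In particular, a progressive process $u$ on $\Omega$ with $\|u\|\le s$ defines a *feedback policy*, whose probability of success is $P^u(A)$. The standard facts of stochastic calculus that we use can be found in [18].

## 3. Maximizing the probability of reaching an arbitrary goal

Fix a goal $A$. The martingale representation theorem gives

$$M_t:=P(A\mid\mathcal F_t)=P(A)+\int_0^tm\cdot dW.$$

Let $\zeta\le T$ be the first time at which $M$ equals $0$ or $1$. For $t<\zeta$ put

$$z_t=\Phi^{-1}(M_t),\qquad g_t=\frac{m_t}{\phi(z_t)},\qquad \rho_t=\exp\Big\{-\frac12\int_0^t|g_r|^2dr\Big\},\qquad h_t=\rho_tg_t, \tag{3.1}$$

and put $h_t=0$ for $t\ge\zeta$. We call $z_t$ the *current score*.

**Theorem 3.1.** *Let $A$ be any goal, with score $a$, and let $s>0$.*

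*(i) Almost surely,*

$$\|h\|=1\qquad\text{and}\qquad A=\Big\{a+\int_0^Th\cdot dW>0\Big\}. \tag{3.2}$$

*Moreover, $P^{\alpha h}(A)=\Phi(a+\alpha)$ for every real $\alpha$.*

*(ii) The optimal value is*

$$V(A;s)=\Phi\big(\Phi^{-1}(P(A))+s\big). \tag{3.3}$$

*It is attained by the feedback policy $sh$. Every optimal policy satisfies $u_t=sh_t(X)$ for almost every $t$, almost surely.*

*(iii) The supremum (3.3) is unchanged if $u$ is required to be adapted to the filtration generated by $B$.*

**Remark 3.1.** If $h$ is deterministic, then (3.2) describes a half-space. Thus every goal is a half-space whose unit normal is revealed over time.

**Remark 3.2.** Let $R_t=(s^2-\int_0^t|u_r|^2dr)^{1/2}$ be the remaining budget. Before $\zeta$, the optimal policy is

$$u_t=R_tg_t,\qquad dR_t=-\tfrac12R_t|g_t|^2dt. \tag{3.4}$$

The budget runs out exactly when the outcome becomes certain, on losing paths as well as winning ones. Along a given path, the fraction spent by time $t$ does not depend on $s$.

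### 3.1. General payoffs

The functional studied in [20] also has a one-player representation, provided that unused budget is credited to the controller.

**Corollary 3.2.** *For every Borel function $f:\Omega\to\mathbb R$ and every $s>0$,*

$$\Phi^{-1}\big(E\,\Phi(f(W))\big)+s=\max_{\|u\|\le s}\Phi^{-1}\Big(E\,\Phi\big(f(X)+\sqrt{s^2-\|u\|^2}\,\big)\Big).$$

*Proof.* Extend the horizon to $T+1$, fix a unit vector $e$, and consider the goal $\{f(W)+e\cdot(W_{T+1}-W_T)>0\}$. Its probability is $E\Phi(f(W))$. A policy on $[0,T]$, continued by the constant drift $R_Te$, succeeds with probability $E\Phi(f(X)+R_T)$. The optimal policy of Theorem 3.1 has this form, because for $t>T$ we have $g_t=e/\sqrt{T+1-t}$ and hence $h_t=\rho_Te$. ∎

## 4. Connections with digital options

### 4.1. A converse to Browne's theorem

Regard $P$ as the risk-neutral measure of a market with zero interest and stock prices $dS^i_t=S^i_t\,dW^i_t$. A risk premium process $\theta$ gives the physical measure $P^\theta$. The growth-optimal portfolio started from one unit has terminal value $\Pi_T=dP^\theta/dP$. As in [7], wealth must remain non-negative.

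**Proposition 4.1.** *Let $A$ be a goal with score $a$, and let $s,b>0$. In the market with risk premium $\theta=sh$ we have, almost surely,*

$$\int_0^T|\theta_t|^2dt=s^2,\qquad A=\{\Pi_T>e^{-sa-s^2/2}\}.$$

*An investor with initial wealth $x=bP(A)$ maximizes the probability of reaching $b$ by buying the digital option that pays $b$ on $A$. The maximal probability is (1.1).*

*Proof.* Since $\Pi_T=\exp\{s\int h\cdot dW-s^2/2\}$, the two identities restate (3.2). Non-negative wealth is a $P$-supermartingale, so the success event $E$ of any investment policy has $P(E)\le x/b=\Phi(a)$. Lemma A.1 gives $P^\theta(E)\le\Phi(a+s)$. The wealth process $bM$ attains this bound by Theorem 3.1(i). ∎

Browne proved that the optimal policy is a digital option. Conversely, then, every digital option on a goal is an optimal policy in a market with the same value function as his.

### 4.2. Model risk

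Now let $P$ be an investor's reference model of any market driven by $W$. The market may be incomplete, and it may have constraints, trading costs, income or untraded benchmarks. All that matters is that each investment policy $\pi$, viewed as a rule applied to the observed path, determines a success event $A_\pi$. The investor fears that $W$ has an unknown feedback drift $v$ with $\|v\|\le s$.

**Proposition 4.2.** *For every $\pi$,*

$$\min_{\|v\|\le s}P^v(A_\pi)=\Phi\big(\Phi^{-1}(P(A_\pi))-s\big).$$

*Hence the policies that maximize the worst-case probability of success are exactly those that are optimal in the reference model, whatever the value of $s$.*

*Proof.* Apply Theorem 3.1 to the complement of $A_\pi$. Events of probability $0$ or $1$ keep that probability under every $P^v$. The right-hand side is strictly increasing in $P(A_\pi)$. ∎

In the same way, the worst-case distribution function of any payoff is, level by level, the Wang transform [21] of its reference distribution function.

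## 5. Analysis of the optimal policy

### 5.1. Controlled diffusions

Let $\beta$ and $\sigma$ be Lipschitz, and consider

$$dY_t=\beta(t,Y_t)\,dt+\sigma(t,Y_t)(dB_t+u_t\,dt),\qquad\|u\|\le s.$$

The solution is a fixed measurable functional of $X$, so (3.3) applies to every event of $Y$. Suppose that the uncontrolled conditional probability of success is a $C^{1,2}$ function $p(t,y)$ until the outcome is decided. Then (3.4) becomes

$$u_t=R_t\,\sigma(t,Y_t)'\,\nabla_y\Phi^{-1}\big(p(t,Y_t)\big).$$

The nonlinear control problem in the variables $(t,y,R)$ is thus solved by the linear backward equation for $p$.

For example, the best probability of pushing a one-dimensional Brownian motion to the level $\ell>0$ by time $T$ is $\Phi\big(\Phi^{-1}(2\Phi(-\ell/\sqrt T))+s\big)$.

As a second example, let the goal be to finish in a centred ball of probability $1/2$. No deterministic drift improves on $1/2$. Feedback with $s=2$ gives $\Phi(2)\approx0.977$ in every dimension.

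### 5.2. Playing against an opponent

Suppose that a second player adds a feedback drift $v$, with $\|v\|\le s'$, in order to make $A$ fail. The first player's payoff is $P^{u+v}(A)$.

**Proposition 5.1.** *For every goal $A$, the pair $(sh,-s'h)$ is a saddle point in feedback policies. The value of the game is $\Phi(a+s-s')$.*

*Proof.* Under $P^{sh}$ the goal has probability $\Phi(a+s)$. Lemma A.1 with $Q=P^{sh}$ therefore gives $P^{sh+v}(A)\ge\Phi(a+s-s')$. With $Q=P^{-s'h}$ it gives $P^{u-s'h}(A)\le\Phi(a-s'+s)$. ∎

Neither player needs to know the other's budget.

### 5.3. Comparison with hindsight

Take $T=1$ and the goal $\{X_1\in C\}$. Since $|X_1-B_1|\le s$, success implies that $B_1$ lies within distance $s$ of $C$. By (3.3), the closed $s$-neighbourhood of $C$ has Gaussian measure at least $\Phi(\Phi^{-1}(\gamma_n(C))+s)$. This is the Gaussian isoperimetric inequality [3, 19]. Theorem 3.1 shows that the inequality becomes an identity for all sets once the displacement must come from a non-anticipating drift of norm at most $s$.

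## 6. Proof of Theorem 3.1

### 6.1. The representation

The first two derivatives of $\Phi^{-1}$ at $\Phi(z)$ are $1/\phi(z)$ and $z/\phi(z)^2$. For $t<\zeta$, Itô's formula therefore gives

$$dz_t=g_t\cdot dW_t+\tfrac12z_t|g_t|^2dt. \tag{6.1}$$

Since $d\rho_t=-\frac12\rho_t|g_t|^2dt$, it follows that for $t<\zeta$

$$\rho_tz_t=N_t:=a+\int_0^th\cdot dW,\qquad\int_0^t|h_r|^2dr=1-\rho_t^2. \tag{6.2}$$

In particular $\|h\|\le1$. Hence $N$ is a continuous martingale on all of $[0,T]$, and it is constant after $\zeta$.

The martingale $M$ is absorbed at $0$ and $1$, so $M_\zeta=1_A$. As $t\uparrow\zeta$, the score $z_t$ therefore tends to $+\infty$ on $A$ and to $-\infty$ off $A$. But $\rho_tz_t$ has the finite limit $N_T$. This forces $\rho_t\to0$, and so $\|h\|=1$. It also shows that $N_T\ge0$ on $A$ and $N_T\le0$ off $A$.

By Lemma A.1(a), $N_T$ is normal with mean $a$ and variance $1$. Thus $P(N_T=0)=0$, which proves (3.2).

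Under $P^{\alpha h}$, the process $B=W-\alpha\int h\,dt$ is a Brownian motion, and $N_T=a+\alpha+\int h\cdot dB$. The same lemma gives $P^{\alpha h}(A)=\Phi(a+\alpha)$. This proves (i).

### 6.2. Optimality and uniqueness

Write a given policy as $\Pr=Q^u$, where $X$ is a Brownian motion under $Q$. Then $Q(X\in A)=\Phi(a)$, and Lemma A.1(b) gives $\Pr(X\in A)\le\Phi(a+s)$. Together with (i), this proves (3.3).

Suppose that equality holds. By Lemma A.1(c), $\|u\|=s$ and $\{X\in A\}=\{sa+\int_0^Tu\cdot dX>0\}$ almost surely. By Lemma A.1(a), the $Q$-law of $\int_t^Tu\cdot dX$ given $\mathcal G_t$ is normal with mean $0$ and variance $R_t^2$. Hence

$$M_t(X)=Q(X\in A\mid\mathcal G_t)=\Phi\Big(\frac{sa+\int_0^tu\cdot dX}{R_t}\Big)\quad\text{while }R_t>0,$$

and $M_t(X)\in\{0,1\}$ once $R_t=0$. So $\zeta(X)$ is the first zero of $R$.

Comparing martingale parts with (6.1) gives $g(X)=u/R$ before that time. Then $dR=-\frac12R|g(X)|^2dt$, so that $R=s\rho(X)$ and $u=sh(X)$. After that time both $u$ and $h(X)$ vanish. This proves (ii).

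### 6.3. Regular goals

For (iii), and again in Section 8, we need goals for which the feedback equations have strong solutions. Fix a unit vector $e$. Call a goal *regular* if it has the form

$$\Big\{x\in\Omega:\ f(x_{t_1},\dots,x_{t_k})+\frac{e\cdot(x_T-x_{t_k})}{\sqrt{T-t_k}}>0\Big\}, \tag{6.3}$$

where $0<t_1<\dots<t_k<T$, and $f$ is smooth and bounded with bounded derivatives of all orders.

For a regular goal, the processes in (3.1) are non-anticipating functionals $z(t,x)$ and $g(t,x)$ that are defined for every path. Up to time $t_k$, $M$ is a conditional expectation of $\Phi(f)$. It stays in a compact subinterval of $(0,1)$, and between consecutive $t_j$ it is a solution of the backward heat equation with bounded derivatives. For $t_k\le t<T$,

$$z(t,x)=\frac{f\sqrt{T-t_k}+e\cdot(x_t-x_{t_k})}{\sqrt{T-t}},\qquad g(t,x)=\frac e{\sqrt{T-t}}. \tag{6.4}$$

Thus on each interval $[0,T']$ with $T'<T$, both $z$ and $g$ are Lipschitz in $x$ for the supremum norm, and $g$ is bounded. Along any controlled path $X$, equation (6.1) holds with $dX$ in place of $dW$.

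**Lemma 6.1.** *Given a goal $A$ and numbers $s,\varepsilon>0$, there is a regular goal $A'$ with the same score such that $\Pr(X\in A\triangle A')\le\varepsilon$ for every policy with budget $s$.*

*Proof.* Approximate $A$ in $P$-measure by a set $\{(x_{t_1},\dots,x_{t_k})\in C\}$ with $t_k<T$. Choose compact subsets of $C$ and of its complement that together carry nearly all the probability. Let $f$ be a large positive constant on the first and a large negative constant on the second. Then (6.3) gives a regular goal $A'$ with $P(A\triangle A')$ as small as we wish.

Adding a constant to $f$ makes $P(A')=P(A)$ and at most doubles this error. Finally, Lemma A.1(b) gives $\Pr(X\in A\triangle A')\le\Phi(\Phi^{-1}(P(A\triangle A'))+s)$. ∎

**Lemma 6.2.** *Let $A$ be regular and let $\tau<T$ be a stopping time. Suppose that a policy with finite budget follows (3.4) from time $\tau$ onwards, with $g_t=g(t,X)$ and a bounded $\mathcal G_\tau$-measurable starting value $R_\tau\ge0$. Then*

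$$\int_\tau^T|u_t|^2dt\le R_\tau^2,\qquad \Pr(X\in A\mid\mathcal G_\tau)=\Phi\big(z(\tau,X)+R_\tau\big).$$

*Proof.* The first claim follows from $d(R^2)=-|u|^2dt$. For the second, put $y_t=z(t,X)+R_t$. By (6.1) and (3.4),

$$dy=g\cdot dB+\big(R+\tfrac12z-\tfrac12R\big)|g|^2dt=g\cdot dB+\tfrac12y|g|^2dt.$$

Hence $\Phi(y)$ is a bounded martingale after $\tau$. Its limit at $T$ is $1_A(X)$, because $R$ is bounded and the law of $X$ is absolutely continuous with respect to $P$. ∎

For a regular goal, the system (2.1), (3.4) with $R_0=s$ has a strong solution on $[0,T)$. The solution extends to $T$ because $\|u\|\le s$. By Lemma 6.2 it succeeds with probability $\Phi(a+s)$. Lemma 6.1 now gives (iii). ∎

## 7. Reaching two goals at once

Consider two accounts with relative sizes $\lambda_1,\lambda_2>0$, where $\lambda_1+\lambda_2=1$. Both receive the same shocks $W$. A manager has no outside resources, but can move resources between the accounts by means of an $\{\mathcal F_t\}$-progressive *transfer process* $q$:

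$$X^1_t=W_t+\lambda_2\int_0^tq_r\,dr,\qquad X^2_t=W_t-\lambda_1\int_0^tq_r\,dr. \tag{7.1}$$

Thus $\lambda_1X^1+\lambda_2X^2=W$ at all times. Each account has its own goal. The goals may be disjoint, in which case they cannot both be met without transfers.

**Theorem 7.1.** *Let $A_1,A_2$ be any goals, with scores $a_1,a_2$, and let $L\ge\max(1,|a_1|,|a_2|)$. There is a transfer process with $\|q\|\le25L$ almost surely such that*

$$P(X^1\in A_1,\ X^2\in A_2)\ \ge\ \Phi(\lambda_1a_1+\lambda_2a_2)-e^{-L^2/2}. \tag{7.2}$$

The bound on the transfers does not involve the dimension, the deadline, the weights or the shapes of the goals. Terminal goals give a local form of Ehrhard's inequality.

**Corollary 7.2.** *Let $C_1,C_2\subset\mathbb R^n$ be Borel sets with $\gamma_n(C_i)=\Phi(a_i)\in(0,1)$, and let $L\ge\max(1,|a_1|,|a_2|)$. Then*

$$\gamma_n\{\lambda_1x_1+\lambda_2x_2:\ x_1\in C_1,\ x_2\in C_2,\ |x_1-x_2|\le25L\}\ \ge\ \Phi(\lambda_1a_1+\lambda_2a_2)-e^{-L^2/2}.$$

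*Proof.* The set on the left is analytic, and hence measurable. Apply Theorem 7.1 with $T=1$ and $A_i=\{W_1\in C_i\}$. Since $|X^1_1-X^2_1|\le\|q\|$, the set contains $W_1$ whenever both goals are met. ∎

Letting $L\to\infty$ recovers (1.2).

**Remark 7.1. Sharpness.** The main term in (7.2) cannot be increased. If $A_i=\{e\cdot W_T>-a_i\sqrt T\}$, then meeting both goals forces $e\cdot W_T>-(\lambda_1a_1+\lambda_2a_2)\sqrt T$.

Nor can the error be removed. Let $n=1$ and $D>0$, and take

$$C_1=(-\infty,0],\qquad C_2=(-\infty,0]\cup(D,\infty).$$

Pairs at distance at most $D$ produce only $(-\infty,0]$, which has measure $1/2$. On the other hand, $a_1=0$ and $\Phi(a_2)=\frac12+\Phi(-D)$. Concavity of $\Phi$ on $[0,\infty)$ gives $\Phi(\lambda_2a_2)\ge\frac12+\lambda_2\Phi(-D)$.

For fixed weights, an error of $e^{-L^2/2}$ therefore requires a distance, and hence a transfer budget, of at least $(1-o(1))L$ as $L\to\infty$. We have not tried to optimize the constant $25$.

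## 8. Proof of Theorem 7.1

By Lemma 6.1, applied with budget $25L$, it suffices to prove (7.2) for regular goals with the smaller error $\frac18e^{-L^2/2}$. We assume from now on that both goals are regular and, by symmetry, that $\lambda_2\le\frac12$.

Let $z_i$ and $g_i$ be the functionals of Section 6.3 for the goal $A_i$, evaluated along $X^i$. Put $S=\lambda_1z_1+\lambda_2z_2$. By (6.1) and (7.1),

$$\begin{aligned}dz_1&=g_1\cdot dW+\big(\lambda_2\,g_1\cdot q+\tfrac12z_1|g_1|^2\big)dt,\\ dz_2&=g_2\cdot dW+\big(-\lambda_1\,g_2\cdot q+\tfrac12z_2|g_2|^2\big)dt.\end{aligned} \tag{8.1}$$

The policy has two stages. The closing stage turns the average score $S$ into joint success, at a cost in score of order $1/L$. The opening stage earns this amount in advance, except in circumstances that contribute an exponentially small error.

### 8.1. The closing stage

Let $K>0$, and let $p_1,p_2>0$ satisfy $p_1+p_2=1$. Define $K_i>K$ by $\Phi(-K_i)=p_i\Phi(-K)$. Since $\phi(y)/\Phi(-y)\ge y$,

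$$\log\frac1{p_i}=\int_K^{K_i}\frac{\phi(y)}{\Phi(-y)}\,dy\ge K(K_i-K).$$

Thus $K_i\le K+K^{-1}\log(1/p_i)$.

**Lemma 8.1.** *Suppose that transfers of bounded norm have been chosen up to a stopping time $\tau<T$, and that $|z_i(\tau)|\le K$ for $i=1,2$. They can be continued on $[\tau,T]$, with norm at most $K_1+K_2-z_1(\tau)-z_2(\tau)$ on that interval, so that*

$$P(X^1\in A_1,\ X^2\in A_2\mid\mathcal F_\tau)\ge\Phi(S_\tau-\eta),\qquad \eta:=\frac1K\sum_{i=1}^2\lambda_i\log\frac1{p_i}.$$

*Proof.* For $t\ge\tau$, let

$$R_i(\tau)=K_i-z_i(\tau),\qquad dR_i=-\tfrac12R_i|g_i|^2dt,\qquad u_i=R_ig_i,\qquad q=u_1-u_2.$$

Together with (7.1), this is a system with bounded Lipschitz coefficients on each $[\tau,T']$, $T'<T$. It therefore has a strong solution. We have $\int_\tau^T|u_i|^2dt\le R_i(\tau)^2$, so the solution extends to $T$ and $q$ satisfies the stated bound.

Put $w=\lambda_1u_1+\lambda_2u_2$ after $\tau$, and $w=0$ before. Then

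$$\|w\|\le\lambda_1K_1+\lambda_2K_2-S_\tau\le K+\eta-S_\tau.$$

Under $P^w$, the process $B=W-\int w\,dt$ is a Brownian motion. After $\tau$, equation (7.1) reads $dX^i=dB+u_i\,dt$ for *both* accounts. By Lemma 6.2, account $i$ fails with conditional $P^w$-probability $\Phi(-K_i)=p_i\Phi(-K)$. Hence both accounts succeed with conditional $P^w$-probability at least $\Phi(K)$.

By Lemma A.1(b), returning from $P^w$ to $P$ lowers the score of this event by at most $K+\eta-S_\tau$. ∎

With $\tau=0$ and $K\to\infty$, this lemma and Lemma 6.1 already prove (1.2).

From now on let $K=7L$. We will use the bound $\log(1/(1-p))\le2p$ for $0\le p\le\frac12$. Both of our choices of $(p_1,p_2)$ will satisfy $\log(1/p_i)\le L^2$, so that $K_i\le7L+L/7$.

Suppose first that $\lambda_2<e^{-L^2}$. Apply Lemma 8.1 with $\tau=0$ and $p_2=e^{-L^2}$. Then $\|q\|\le17L$, and

$$\eta\le\frac{(2+L^2)e^{-L^2}}{7L}\le\tfrac27e^{-L^2/2}.$$

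Since $\phi\le0.4$, the loss in probability is less than $\frac18e^{-L^2/2}$, as required.

For the rest of the proof, suppose that $\lambda_2\ge e^{-L^2}$ and take $p_i=\lambda_i$. Then $\eta=H/(7L)$, where $H=\sum_i\lambda_i\log(1/\lambda_i)\le\log2$. We record that

$$\eta\le\frac1{10L},\qquad\frac H{\lambda_1\lambda_2}=\frac{\log(1/\lambda_1)}{\lambda_2}+\frac{\log(1/\lambda_2)}{\lambda_1}\le2+2L^2\le4L^2.$$

### 8.2. The opening stage

Begin with the feedback

$$q=(K-z_1)g_1-(K-z_2)g_2, \tag{8.2}$$

and write

$$\Delta=z_1-z_2,\quad\delta=g_1-g_2,\quad\hat z=\tfrac12(z_1+z_2),\quad\hat g=\tfrac12(g_1+g_2),\quad\bar g=\lambda_1g_1+\lambda_2g_2.$$

**Lemma 8.2.** *Under (8.2),*

$$dS=\bar g\cdot dW+\tfrac12S|\bar g|^2dt+\lambda_1\lambda_2\big(K-\hat z+\tfrac12S\big)|\delta|^2dt, \tag{8.3}$$

$$d(\Delta^2)=2\Delta\,\delta\cdot dW+\big[-|q|^2-2S\,\delta\cdot q+(K^2+1-z_1z_2)|\delta|^2\big]dt. \tag{8.4}$$

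*Proof.* We have $q=(K-\hat z)\delta-\Delta\hat g$, $z_1=S+\lambda_2\Delta$ and $z_2=S-\lambda_1\Delta$. By (8.1), the drift of $S$ is

$$\lambda_1\lambda_2\,\delta\cdot q+\tfrac12\sum_i\lambda_iz_i|g_i|^2=\lambda_1\lambda_2\,\delta\cdot q+\tfrac12S\big(|\bar g|^2+\lambda_1\lambda_2|\delta|^2\big)+\lambda_1\lambda_2\Delta\,\delta\cdot\hat g.$$

On substituting for $q$, the terms in $\delta\cdot\hat g$ cancel. This gives (8.3).

Next let $\kappa=\frac12(\lambda_2-\lambda_1)$, so that $\hat z=S+\kappa\Delta$. The drift of $\Delta$ is

$$(\hat g+\kappa\delta)\cdot q+\hat z\,\delta\cdot\hat g+\tfrac12\Delta\big(|\hat g|^2+\tfrac14|\delta|^2\big)=K\,\delta\cdot\hat g-\tfrac12\Delta|\hat g|^2+\kappa\,\delta\cdot q+\tfrac18\Delta|\delta|^2.$$

Since $K\delta-\Delta\hat g=q+\hat z\delta$, Itô's formula shows that the drift of $\Delta^2$ is

$$K^2|\delta|^2-|q+\hat z\delta|^2+2\kappa\Delta\,\delta\cdot q+\big(\tfrac14\Delta^2+1\big)|\delta|^2.$$

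Expand the square, and use $\hat z-\kappa\Delta=S$ and $\hat z^2-\frac14\Delta^2=z_1z_2$. This gives (8.4). ∎

Equation (8.3) says that disagreement between the two sensitivities raises the average score. To measure the gain, we introduce a reference score $Y$ and the surplus $U$ over it. We also introduce a process $J$ that tracks the transfers:

$$dY=\bar g\cdot dW+\tfrac12Y|\bar g|^2dt,\quad Y_0=S_0,\qquad U=S-Y,\qquad J_t=\Delta_t^2+\tfrac12\int_0^t|q_r|^2dr.$$

Let $\tau$ be the first time at which

$$|U|=\eta,\qquad\text{or}\qquad|Y|=L,\qquad\text{or}\qquad J=25L^2. \tag{8.5}$$

Initially $U_0=0$, $|Y_0|\le L$ and $J_0\le4L^2$. Up to time $\tau$ we therefore have

$$|S|\le2L,\qquad|\Delta|\le5L,\qquad|z_i|\le7L,\qquad|\hat z|\le\tfrac92L. \tag{8.6}$$

On each $[0,T']$ with $T'<T$, the coefficients are locally Lipschitz, and by (8.6) they stay bounded until $\tau$. So there is a strong solution up to $\tau$.

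By Itô's formula, $\Phi(Y)$ stopped at $\tau$ is a bounded martingale, with quadratic variation $\int\phi(Y)^2|\bar g|^2dt$. Near $T$ we have $\bar g=e/\sqrt{T-t}$ by (6.4). If (8.5) did not occur before $T$, this quadratic variation would be infinite. Hence $\tau<T$ almost surely, and

$$E\,\Phi(Y_\tau)=\Phi(\lambda_1a_1+\lambda_2a_2). \tag{8.7}$$

By (8.6), $K-\hat z+\frac12S=K-\frac12S-\kappa\Delta\ge\frac72L$. Equation (8.3) gives

$$dU=\tfrac12U|\bar g|^2dt+\lambda_1\lambda_2\big(K-\hat z+\tfrac12S\big)|\delta|^2dt.$$

This is a linear equation with $U_0=0$ and a non-negative forcing term, so $U\ge0$ up to $\tau$. Since also $U_\tau\le\eta$, we obtain the pathwise bound

$$\int_0^\tau|\delta|^2dt\le\frac{2\eta}{7L\lambda_1\lambda_2}=\frac{2H}{49L^2\lambda_1\lambda_2}\le\frac8{49}<\frac16. \tag{8.8}$$

We now show that the third alternative in (8.5) is unlikely. We have $-2S\,\delta\cdot q\le\frac12|q|^2+2S^2|\delta|^2$ and $-z_1z_2\le\frac14\Delta^2$. By (8.4) and (8.6), the drift of $J$ is therefore at most

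$$\big(2S^2+K^2+1+\tfrac14\Delta^2\big)|\delta|^2\le66L^2|\delta|^2.$$

With (8.8), this gives

$$J_\tau\le15L^2+I_\tau,\qquad I_t:=2\int_0^{t\wedge\tau}\Delta\,\delta\cdot dW,\qquad\langle I\rangle_\tau\le\tfrac{100}6L^2.$$

A continuous martingale that starts at $0$ and has quadratic variation at most $v$ reaches the level $x>0$ with probability at most $e^{-x^2/(2v)}$. Hence

$$P(J_\tau=25L^2)\le P(I_\tau\ge10L^2)\le e^{-3L^2}. \tag{8.9}$$

### 8.3. Combining the stages

At time $\tau$ we switch to the closing stage, as (8.6) permits.

The opening stage uses $\int_0^\tau|q|^2dt\le2J_\tau\le50L^2$. The closing stage has norm at most $K_1+K_2-2\hat z_\tau\le(14+\frac27+9)L<23.3L$. Therefore

$$\|q\|^2\le(50+23.3^2)L^2<(25L)^2.$$

By Lemma 8.1 and (8.7), the probability of joint success falls short of $\Phi(\lambda_1a_1+\lambda_2a_2)$ by at most

$$E\big[\Phi(Y_\tau)-\Phi(Y_\tau+U_\tau-\eta)\big].$$

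Recall that $U_\tau\ge0$ and $L\eta\le0.1$, and consider the three alternatives in (8.5).

- If $U_\tau=\eta$, the integrand vanishes.
- If $|Y_\tau|=L$, the integrand is at most $\eta\,\phi(L-\eta)\le\eta e^{L\eta}\phi(L)\le0.05\,e^{-L^2/2}$.
- If $J_\tau=25L^2$, the integrand is at most $\eta\,\phi(0)\le0.04$, and (8.9) bounds the probability of this case.

The shortfall is thus at most $0.05\,e^{-L^2/2}+0.04\,e^{-3L^2}<\frac18e^{-L^2/2}$. This completes the proof. ∎

## Appendix. The Neyman–Pearson argument

Heath's argument [13], [7, Appendix] concerns a deterministic drift. It extends to a random drift once the unspent budget is replaced by independent noise.

**Lemma A.1.** *Let $X$ be a $\{\mathcal G_t\}$-Brownian motion under $Q$. Let $\tau$ be a stopping time, $\mathcal H\subset\mathcal G_\tau$ a $\sigma$-field, and $s\ge0$ a bounded $\mathcal H$-measurable random variable. Let $u$ be progressive, with $u=0$ before $\tau$ and $\|u\|\le s$.*

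*(a) If $\|u\|=s$, then under $Q$ and given $\mathcal H$, the integral $\int_0^Tu\cdot dX$ is normal with mean $0$ and variance $s^2$.*

*(b) If $E\in\mathcal G_T$ and $c=\Phi^{-1}(Q(E\mid\mathcal H))$, then*

$$\Phi(c-s)\le Q^u(E\mid\mathcal H)\le\Phi(c+s).$$

*(c) Suppose that $\mathcal H$ is trivial, $s>0$, $c$ is finite, and the upper bound in (b) is attained. Then $\|u\|=s$ and $E=\{sc+\int_0^Tu\cdot dX>0\}$ almost surely.*

*Proof.* Adjoin a standard normal variable $G$ that is independent of $\mathcal G_T$, and put

$$Z=\int_0^Tu\cdot dX+\sqrt{s^2-\|u\|^2}\;G.$$

For real $\alpha$, the conditional expectation of $e^{\alpha Z-\alpha^2s^2/2}$ given $\mathcal G_T$ is $dQ^{\alpha u}/dQ$. By Novikov's criterion, this density has conditional expectation $1$ given $\mathcal H$. So given $\mathcal H$, the variable $Z$ is normal with mean $0$ and variance $s^2$. This proves (a). Taking $\alpha=1$ also gives

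$$Q^u(E\mid\mathcal H)=E_Q\big[1_E\,e^{Z-s^2/2}\mid\mathcal H\big].$$

Part (b) is trivial where $s=0$ or $c$ is infinite. Elsewhere, the event $E^*=\{Z>-sc\}$ has the same conditional $Q$-probability as $E$, and

$$(1_{E^*}-1_E)(e^Z-e^{-sc})\ge0.$$

Taking conditional expectations yields

$$Q^u(E\mid\mathcal H)\le E_Q\big[1_{E^*}e^{Z-s^2/2}\mid\mathcal H\big]=\Phi(c+s).$$

The lower bound follows by passing to the complement of $E$.

In case (c), equality forces $E=E^*$ almost surely, since $Q(Z=-sc)=0$. Hence $Q(E^*\mid\mathcal G_T)=1_E$. On the event $\{\|u\|<s\}$ this conditional probability would lie strictly between $0$ and $1$. That event is therefore null, and (c) follows. ∎

## References

[1] ANDRIC, S. (2025). An exact quantile-energy equality for terminal halfspaces in linear-Gaussian control with a discrete-time companion, KL/Schrödinger links, and high-precision validation. arXiv:2510.17945.

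[2] BARTHE, F. AND MAUREY, B. (2000). Some remarks on isoperimetry of Gaussian type. *Ann. Inst. H. Poincaré Prob. Statist.* **36**, 419–434.

[3] BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30**, 207–216.

[4] BORELL, C. (2000). Diffusion equations and geometric inequalities. *Potential Anal.* **12**, 49–71.

[5] BORELL, C. (2003). The Ehrhard inequality. *C. R. Math. Acad. Sci. Paris* **337**, 663–666.

[6] BOUÉ, M. AND DUPUIS, P. (1998). A variational representation for certain functionals of Brownian motion. *Ann. Prob.* **26**, 1641–1659.

[7] BROWNE, S. (1999). Reaching goals by a deadline: digital options and continuous-time active portfolio management. *Adv. Appl. Prob.* **31**, 551–577.

[8] CAPITAINE, M., HSU, E. P. AND LEDOUX, M. (1997). Martingale representation and a simple proof of logarithmic Sobolev inequalities on path spaces. *Electron. Commun. Prob.* **2**, 71–81.

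[9] DUBINS, L. E. AND SAVAGE, L. J. (1965). *How to Gamble If You Must.* McGraw-Hill, New York.

[10] EHRHARD, A. (1983). Symétrisation dans l'espace de Gauss. *Math. Scand.* **53**, 281–301.

[11] ELDAN, R. (2015). A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* **201**, 561–624.

[12] FÖLLMER, H. (1985). An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems* (Lecture Notes Control Inf. Sci. **69**). Springer, Berlin, 156–163.

[13] HEATH, D. (1993). A continuous time version of Kulldorff's result. Unpublished manuscript, as cited in [7].

[14] KULLDORFF, M. (1993). Optimal control of favorable games with a time limit. *SIAM J. Control Optim.* **31**, 52–69.

[15] KUMAR, A., LEVINE, A. AND FEIZI, S. (2022). Policy smoothing for provably robust reinforcement learning. In *International Conference on Learning Representations.*

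[16] LEHEC, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Prob. Statist.* **49**, 885–899.

[17] PESTIEN, V. C. AND SUDDERTH, W. D. (1985). Continuous-time red and black: how to control a diffusion to a goal. *Math. Operat. Res.* **10**, 599–611.

[18] REVUZ, D. AND YOR, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edn. Springer, Berlin.

[19] SUDAKOV, V. N. AND TSIRELSON, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures. *Zap. Nauchn. Sem. LOMI* **41**, 14–24.

[20] VAN HANDEL, R. (2018). The Borell–Ehrhard game. *Prob. Theory Relat. Fields* **170**, 555–585.

[21] WANG, S. S. (2000). A class of distortion operators for pricing financial and insurance risks. *J. Risk Insurance* **67**, 15–36.
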